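# A sharp threshold for Branch-and-Cut on sparse random disjunctively constrained knapsack problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The Disjunctively Constrained Knapsack Problem asks for a most profitable set of items that fits in a knapsack and is stable in a conflict graph. We study Branch-and-Cut with branching on variables on a sparse, continuous version of its usual random instances. There are $n$ items with independent uniform profits and weights in $[0,1]$, the conflict graph is $G(n,d/n)$, and the capacity is $\beta n$, where $d>0$ and $0<\beta\le 1/50$ are fixed. We prove that there is an absolute constant $\gamma^*$ for which the following holds with high probability. If $\beta d^2<\gamma^*$, best-bound Branch-and-Cut with odd-cycle inequalities creates polynomially many nodes, whatever variables it branches on. If $\beta d^2>\gamma^*$, every tree has exponentially many leaves. This remains true, for some $\delta>0$, if one adds all clique and odd-cycle inequalities, all facets of the knapsack polytope, all valid inequalities on at most $\delta n$ variables, and $\delta n$ rounds of Chvátal–Gomory cuts. The constant $\gamma^*$ is given by an eigenvalue condition and lies between $1.6$ and $10$.

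**Keywords** Knapsack problem · Conflict graph · Branch-and-cut · Odd-cycle inequalities · Chvátal rank · Phase transition

## 1 Introduction

An instance of the *Disjunctively Constrained Knapsack Problem* (DCKP) consists of a graph $G=(V,E)$ on $n$ items, a profit $p_i$ and a weight $w_i$ for each item, and a capacity $c$. One looks for a stable set of weight at most $c$ and of maximum profit. The problem contains both the knapsack and the stable set problems. Pseudo-polynomial algorithms exist for chordal graphs and graphs of bounded tree-width (Pferschy and Schauer 2009).

Exact methods have been developed by Yamada et al. (2002), Hifi and Michrafy (2007), Bettinelli et al. (2017) and Coniglio et al. (2021), and are mostly compared on random instances. Ben Salem et al. (2018) take a polyhedral approach. They study clique, cover and odd-cycle inequalities, introduce hypercycle, clique-cover and clique-cover partition inequalities, and design a Branch-and-Cut algorithm. In their experiments, some instances are solved almost at once, while others from the same generator keep large gaps after three hours. They suggest better separation routines and primal heuristics as remedies. This raises two questions. What makes an instance hard, and can these inequalities make it easy?

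We answer both for sparse instances with independent uniform coefficients and capacity $\beta n$, $\beta\le1/50$. If $d$ is the mean degree of the conflict graph, the answer depends only on $\beta d^2$. Below a critical value, odd-cycle inequalities alone give a tree of polynomial size. Above it, all the families just mentioned together give only trees of exponential size, even with exact separation and with the optimum known in advance.

Without conflicts, random knapsack problems have integrality gap $O(\log^2n/n)$ (Lueker 1982; Dyer and Frieze 1989). Dey et al. (2023) deduce that Branch-and-Bound is polynomial with good probability when the number of constraints is fixed, and Borst et al. (2023) treat Gaussian data. Our instances have a linear number of constraints. In the other direction, Chvátal (1977) proves exponential lower bounds for branching proofs of the stability number of random graphs of large mean degree.

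For stable sets with random weights, Gamarnik et al. (2006) show that the optimum is determined locally when a certain recursion has a unique fixed point. For exponential weights, this happens exactly when $d\le2e$. Sanghavi and Shah (2005) show that the linear relaxation is then tight on all but $o(n)$ vertices, which does not suffice for a polynomial tree. For vertex cover, a transition of cutting plane and LP methods is observed numerically by Dewenter and Hartmann (2012) and analyzed by methods of statistical mechanics by Takabe and Hukushima (2016). We know of no earlier proof that polynomial and exponential Branch-and-Cut trees meet at a single threshold for the DCKP.

Section 2 gives the model and the main theorem. Section 3 constructs the threshold. Sections 4 and 5 analyze Branch-and-Cut below and above it, and Sect. 6 closes with some remarks.

## 2 Formulation and main result

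The DCKP is the program

$$\max\{px:\ wx\le c,\ \ x_i+x_j\le1\ \text{ for all } ij\in E,\ \ x\in\{0,1\}^V\}.$$

Let $z^*$ be its optimal value, $z_{LP}$ that of its linear relaxation, and $\mathrm{DCKP}(G)$ the convex hull of its solutions. Let $P(G)$ be the set of $x\in[0,1]^V$ satisfying the edge inequalities. Let $OC(G)$ be the set of $x\in P(G)$ that also satisfy $x(C)\le(|C|-1)/2$ for every odd cycle $C$. For $r\in\mathbb R^V$, we write $\alpha(r)$ for the maximum of $r(S)$ over stable sets $S$, and $\alpha^*(r)=\max\{rx:x\in P(G)\}$.

Throughout, all $p_i$ and $w_i$ are independent and uniform in $[0,1]$, each edge is present independently with probability $d/n$, and $c=\beta n$. Constants may depend on $d$ and $\beta$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

A node of a *tree* fixes the variables of a set $I_0$ to $0$ and those of a set $I_1$ to $1$. An internal node is split by fixing one more variable in both ways.

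An *odd-cycle algorithm* is a Branch-and-Cut algorithm that always selects an open node of largest bound, and enforces $wx\le c$ and $x\in OC(G)$ at every node. It may add any cuts valid for the integer solutions of a node, and may branch on any fractional variable.

For the lower bound we allow much stronger relaxations. Let $Q_s\subseteq P(G)$ be the polytope defined by

- (I) all inequalities valid for $\mathrm{conv}\{x\in\{0,1\}^V:wx\le c\}$;
- (II) all clique and odd-cycle inequalities;
- (III) all inequalities valid for $\mathrm{DCKP}(G)$ with at most $s$ nonzero coefficients.

The *$s$-bound* of a node is the maximum of $px$ over the $s$-th Chvátal closure of the face of $Q_s$ defined by its fixings. Cover, extended cover and lifted cover inequalities belong to (I). The hypercycle, clique-cover and clique-cover partition inequalities follow from (I), (II) and the bounds by one rounding.

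**Theorem 1** *There is an absolute constant $\gamma^*\in(1.6,10)$ such that the following holds for all fixed $d>0$ and $0<\beta\le1/50$.*

*(a) If $\beta d^2<\gamma^*$, there is a constant $C$ such that w.h.p.*
$$\max\{px: x\in OC(G),\ wx\le c\}\le z^*+C\log^2n/n,$$
*and every odd-cycle algorithm creates at most $n^C$ nodes.*

*(b) If $\beta d^2>\gamma^*$, there is $\delta>0$ such that w.h.p. every tree whose leaves all have $\lceil\delta n\rceil$-bound at most $(1+\delta)z^*$ has at least $2^{\delta n}$ leaves.*

We use the following standard facts without further comment. Bounded neighborhoods in $G(n,d/n)$ converge to those of the Galton–Watson tree with Poisson($d$) offspring, and averages of bounded local functions converge in probability. The quantities $z^*$, $z_{LP}$, $\alpha$ and $\alpha^*$ are within $o(n)$ of their means w.h.p., by the bounded differences inequality.

## 3 The threshold

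Dualizing the capacity constraint gives a stable set problem with values $r=p-\lambda w$. We study this problem first.

### 3.1 A recursion on densities

A *profile* is a function $h$ on $[0,\infty)$ that is positive, nonincreasing and log-concave on a bounded interval $[0,a)$, and zero afterwards. An *$h$-instance* is a graph $G(n,d/n)$ with independent, identically distributed, bounded and atomless values $r_i$, whose law has density $h/d$ on $(0,\infty)$.

For a bounded function $g\ge0$ of bounded support, let $Z_g$ be the sum of the points of a Poisson process of intensity $g$. Define

$$\bar g(x)=\int_x^\infty g,\qquad F(g)(x)=\mathbb E\,h(x+Z_g),\qquad (H_g\xi)(x)=\int_0^\infty g(x+y)\xi(y)\,dy .$$

Thus $r-Z_g$ has density $F(g)/d$ on $(0,\infty)$, and $F$ is the recursion of Gamarnik et al. (2006) written for densities. Norms and inner products without a subscript are those of $L^2$.

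The operator $H_g$ is compact and self-adjoint, and $\|H_g\|\le\|g\|_1$. If $g$ is a profile, $H_g^2$ has a positive kernel on $(0,a)^2$. By the Perron–Frobenius (Jentzsch) theorem, $\|H_g\|$ is then a simple eigenvalue of $H_g$, with an eigenfunction positive on $[0,a)$, and $-\|H_g\|$ is not an eigenvalue.

The map $F$ reverses order and is $L^1$-continuous in $(h,g)$. Let $g^0=0$ and $g^{t+1}=F(g^t)$. The even iterates increase to a limit $g_-$, and the odd ones decrease to a limit $g_+\ge g_-$. We have $F(g_\pm)=g_\mp$, and every fixed point of $F$ lies between consecutive iterates.

Along a segment $g_t=g+tf$ of nonnegative functions, the Poisson differentiation formula reads

$$\frac{d}{dt}\mathbb E\,\phi(Z_{g_t})=\int f(y)\,\mathbb E[\phi(Z_{g_t}+y)-\phi(Z_{g_t})]\,dy. \tag{1}$$

Applied to $\phi=\bar h(x+\cdot)$, it gives

$$\frac{d}{dt}\overline{F(g_t)}=-H_{F(g_t)}\bar f. \tag{2}$$

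**Lemma 1** *Let $h$ be a profile. Let $Y$ be a finite sum of independent variables, each of which either is $Z_g$ with $g$ nonincreasing, or is bounded with a nonincreasing density on $(0,\infty)$. Then $x\mapsto\mathbb E\,h(x+Y)$ is a profile with the same support as $h$.*

*Proof* Log-concavity of the survival function is preserved under sums of independent variables (Barlow et al. 1963). The function $h/h(0)$ is the survival function of a variable $T$ with this property. If $X\ge0$ has a distribution function that is concave on $[0,\infty)$, then $-X$ also has this property. Moreover, $Z_g$ is the limit in total variation of sums of $m$ such variables $X$, each with density $g/m$ and an atom at zero. Hence $\mathbb E\,h(x+Y)=h(0)\,\mathbb P(T-Y>x)$ is log-concave. It is positive on $[0,a)$ because $Y$ can be arbitrarily small. □

In particular, $g_-$, $g_+$ and all fixed points of $F$ are profiles.

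**Lemma 2** *If $\|H_{g_+}\|<1$, then $g_-=g_+$. If $g_-=g_+=g$, then $\|g\|_1/2\le\|H_g\|\le1$.*

*Proof* Put $u=\bar g_+-\bar g_-\ge0$. Integrating (2) from $g_-$ to $g_+$ gives $u\le H_{g_+}u$, which proves the first statement.

Suppose now that $g_-=g_+=g$, and let $u_t=|\bar g^{t+1}-\bar g^t|$. Every function $g'$ between $g^t$ and $g^{t+1}$ satisfies $F(g')\ge e^{-\|g^{t+1}-g^t\|_1}g$. By (2), $u_{t+1}\ge e^{-o(1)}H_gu_t$. Let $\xi$ be the positive eigenfunction of $H_g$. The numbers $\langle\xi,u_t\rangle$ are positive and tend to zero, so $\|H_g\|\le1$.

Finally, let $b=\|g\|_1$. Since $\bar g$ is log-concave, $b\,\bar g(x+y)\le\bar g(x)\bar g(y)$. Integration by parts gives
$$(H_g\bar g)(x)=b\,\bar g(x)-\int\bar g(x+y)g(y)\,dy\ge b\,\bar g(x)/2.\qquad\square$$

We call $h$ *supercritical* if $g_-\ne g_+$. Otherwise we write $g$ for the common value, and call $h$ *subcritical* if $\|H_g\|<1$ and *critical* if $\|H_g\|=1$.

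### 3.2 The gap of the stable set relaxation

Fix $\varepsilon\ge0$. For each edge, taken in either direction, set $X_0^-(j,i)=0$, $X_0^+(j,i)=(r_j+\varepsilon)_+$, and

$$X_{t+1}^\pm(j,i)=\Big(r_j\pm\varepsilon-\sum_{l\in N(j)\setminus\{i\}}X_t^\mp(l,j)\Big)_+ .$$

For $N\subseteq N(i)$, put $A^\pm(i,N)=r_i\pm\varepsilon-\sum_{j\in N}X_t^\mp(j,i)$. On the Galton–Watson tree with $\varepsilon=0$, the messages $X_t^\pm$ converge monotonically to limits $X^-\le X^+$. These have densities $g_-/d$ and $g_+/d$ on $(0,\infty)$.

**Lemma 3** *Let $\|r'-r\|_\infty\le\varepsilon$. Let $x$ attain $\alpha^*(r')$, and let $y$ be optimal dual multipliers of the edge inequalities. Then, for every $t$:*

*(i) $x_i=1$ if $A^-(i,N(i))>0$, and $x_i=0$ if $A^+(i,N(i))<0$;*

*(ii) if $0<x_i<1$ and $N\subseteq N(i)$, then $A^-(i,N)\le\sum_{j\in N(i)\setminus N}y_{ij}\le A^+(i,N)$.*

*Proof* By complementary slackness, $\sum_jy_{ij}\le r_i'$ if $x_i>0$, and $\sum_jy_{ij}\ge r'_i$ if $x_i<1$. Also, $y_{ij}>0$ implies $x_i+x_j=1$. It therefore suffices to prove

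$$x_i>0\ \Rightarrow\ y_{ij}\ge X_t^-(j,i),\qquad x_i<1\ \Rightarrow\ y_{ij}\le X_t^+(j,i).$$

If $x_i>0$, then $x_j<1$, so $y_{ij}\ge r_j-\varepsilon-\sum_{l\ne i}y_{lj}$. If $x_i<1$ and $y_{ij}>0$, then $x_j>0$, so $y_{ij}\le r_j+\varepsilon-\sum_{l\ne i}y_{lj}$. Both implications follow by induction on $t$. □

**Lemma 4** *Suppose that $h$ is not supercritical. Let the vertices carry marks $w_i\in[0,1]$, with the pairs $(r_i,w_i)$ independent and identically distributed, and put $W=\mathbb E[w\,\mathbf 1(r>Z_g)]$. For each $\eta>0$ there is $\varepsilon>0$ such that w.h.p. the following holds. Whenever $\|r'-r\|_\infty\le\varepsilon$ and $x$ attains $\alpha^*(r')$, at most $\eta n$ coordinates of $x$ are fractional and $|wx-Wn|\le\eta n$. In particular, $\mathbb E[\alpha^*(r)-\alpha(r)]=o(n)$.*

*Proof* On the tree, $X^-=X^+$ almost surely. So, for $t$ large and then $\varepsilon$ small, both $A^\pm(i,N(i))$ are close in probability to a variable distributed as $r-Z_g$, which has no atom at zero. Apply Lemma 3(i). Rounding $x$ down gives the last statement. □

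**Lemma 5** *If $h$ is supercritical, then $\liminf\mathbb E[\alpha^*(r)-\alpha(r)]/n>0$.*

*Proof* Put $B(g)=d\,\mathbb E(r-Z_g)_++\|\bar g\|^2/2$, $f=g_+-g_-$ and $u=\bar f$.

*A fractional solution.* On the tree, with $\varepsilon=0$, let

$$x_i=\tfrac12\mathbf 1\Big(r_i>\sum_jX^-(j,i)\Big)+\tfrac12\mathbf 1\Big(r_i>\sum_jX^+(j,i)\Big).$$

For an edge $ij$, the first event at $i$ means $X^+(i,j)>X^-(j,i)$, and the second event at $j$ means the opposite strict inequality. Hence $x_i+x_j\le1$. The Mecke formula gives
$$d\,\mathbb E[Z_{g_\mp}\mathbf 1(r>Z_{g_\mp})]=\int y\,g_\mp(y)\bar g_\pm(y)\,dy,$$
and these two integrals add up to $\langle\bar g_-,\bar g_+\rangle$. This determines $\mathbb E[r_ix_i]$.

Now define $x$ on $G$ by the same rule, using the messages $X_t^\pm$, and set it to zero at the ends of violated edges. The fraction of such edges vanishes as $n\to\infty$ and then $t\to\infty$. We obtain

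$$\liminf\frac dn\,\mathbb E\,\alpha^*(r)\ \ge\ \frac{B(g_-)+B(g_+)}2-\frac{\|u\|^2}4. \tag{3}$$

*An upper bound on $\alpha$.* We use the interpolation method (Franz and Leone 2003; Bayati et al. 2013). Fix any $g$. Let $M(t)$ be the expected value of $\alpha$ when the edge probability is $(1-t)d/n$ and each $r_i$ is lowered by an independent copy of $Z_{tg}$.

Let $D_i\in[0,a]$ be the decrease in $\alpha$ caused by deleting $i$, and let $\nu(y)=|\{i:D_i>y\}|/n$. Adding an edge $ij$ lowers $\alpha$ by $\min(D_i,D_j)$. Lowering $r_i$ by $y$ lowers $\alpha$ by $\min(y,D_i)$. Hence

$$M'(t)\ge n\,\mathbb E\int\Big(\frac d2\nu^2-\nu\bar g\Big)-O(1)\ge-\frac n{2d}\|\bar g\|^2-O(1).$$

Since $M(1)=n\,\mathbb E(r-Z_g)_+$, we get

$$\mathbb E\,\alpha(r)\le nB(g)/d+O(1). \tag{4}$$

*Comparison of the bounds.* Let $g_t=g_-+tf$. By (1),
$$\frac d{dt}B(g_t)=\langle u,\bar g_t-\overline{F(g_t)}\rangle=:\|u\|^2q(t).$$
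Thus $q(0)=-1$ and $q(1)=1$. By (2), $q'=1+\varphi$, where $\varphi(t)=\langle u,H_{F(g_t)}u\rangle/\|u\|^2$. In particular, $\int_0^1\varphi=1$.

We claim that $\varphi$ is log-concave and that $\varphi'<0$. Let $Y,Y'$ be independent with density proportional to the nonincreasing function $u$. Then $\varphi(t)=K_t(0)$, where $K_t(x)$ is a fixed multiple of $\mathbb E\,h(x+Z_{g_t}+Y+Y')$. By (1),

$$\varphi'=-\int f(y)\,[K_t(0)-K_t(y)]\,dy,$$
$$\varphi''=\iint f(y)f(y')\,[K_t(0)-K_t(y)-K_t(y')+K_t(y+y')]\,dy\,dy'.$$

By Lemma 1, $K_t(0)K_t(y+y')\le K_t(y)K_t(y')$, and so $\varphi\varphi''\le\varphi'^2$. Also $K_t(y)<K_t(0)$ for $y>0$, because $Z_{g_t}+Y+Y'$ falls in $(a-y,a)$ with positive probability. This proves the claim.

Let $\tau$ be the zero of $q$. Then $\int_0^\tau\varphi=1-\tau$ and $\int_\tau^1\varphi=\tau$, and $\tau<1/2$ because $\varphi$ decreases. Let $\mu_1$ and $\mu_2$ be the means of the probability densities on $[0,1]$ proportional to $\varphi(\tau s)$ and to $\varphi(\tau+(1-\tau)s)$. Integration by parts gives

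$$\int_0^1|q|=\int_0^\tau t\,q'(t)\,dt+\int_\tau^1(1-t)q'(t)\,dt=\frac12+\tau(1-\tau)(\mu_1-\mu_2).$$

Put $\sigma=(\log\varphi)'(\tau)<0$. The logarithmic derivative of the first density is at least $\tau\sigma$. That of the second is at most $(1-\tau)\sigma<\tau\sigma$. Their ratio is therefore strictly increasing, and $\mu_1>\mu_2$. It follows that

$$\frac{B(g_-)+B(g_+)}2-B(g_\tau)=\frac{\|u\|^2}2\int_0^1|q|>\frac{\|u\|^2}4.$$

We conclude by (3), and by (4) with $g=g_\tau$. □

### 3.3 Uniqueness of the transition

**Lemma 6** *Among profiles supported in a fixed bounded interval, the subcritical ones and the supercritical ones form open sets in $L^1$. If $F$ has a fixed point $g$ with $\|H_g\|<1$, then $h$ is subcritical.*

*Proof* An $h$-instance and an $h'$-instance with the same large $d$ can be coupled so that each value differs with probability $O(\|h-h'\|_1)$. Their expected gaps then differ by $O(n\|h-h'\|_1)$. By Lemmas 4 and 5, the supercritical set is open.

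If $h$ is subcritical, then $\|H_{g^t}\|<1$ for some odd $t$. This persists near $h$, and $g_+\le g^t$. By Lemma 2, the subcritical set is open.

For the last statement, consider the profiles $h^{(s)}=s\,\mathbb E\,h(\cdot+Z_{(1-s)g})$ for $0<s\le1$. The recursion of $h^{(s)}$ has the fixed point $sg$, so $h^{(s)}$ is never critical. It is subcritical for small $s$, since $\|h^{(s)}\|_1<1$. By connectedness, so is $h^{(1)}=h$. □

**Proposition 1** *Let $h_a(x)=(a-x)_+$. There is $a^*>0$ such that $h_a$ is subcritical for $a<a^*$, critical for $a=a^*$, and supercritical for $a>a^*$.*

*Proof* The profile $h_a$ is subcritical when $\|h_a\|_1<1$. If it is not supercritical, Lemma 2 gives $2\ge\|g\|_1\ge e^{-2}\|h_a\|_1$. So it is supercritical for large $a$. By Lemma 6, it suffices to show that every critical value $a_0$ has subcritical values immediately to its left and supercritical values immediately to its right. Indeed, the critical values are then finite in number, and two consecutive ones cannot exist.

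Let $g$ be the fixed point at $a_0$, and let $\xi=H_g\xi$ be the positive eigenfunction, with $\|\xi\|=1$. For each $a$, Schauder's theorem gives a fixed point $g_a$ in the compact convex set of nonincreasing functions between $0$ and $h_a$. Since $g_a$ lies between consecutive iterates, $g_a\to g$ in $L^1$ as $a\to a_0$.

Expanding $F$ according to the number of Poisson points shows that it is continuously differentiable in $(a,g)$, with values in $L^1[0,a_0+1]$. At $(a_0,g)$, its derivative in $a$ is the nonincreasing function
$$k(x)=\mathbb P(Z_g<a_0-x)=-g'(x).$$
By (1), its derivative in $g$ is
$$(Df)(x)=\int f(y)[g(x+y)-g(x)]\,dy=-\int\bar f(y)k(x+y)\,dy.$$
The operator $D$ is compact, because $g$ is Lipschitz. If $f=Df$, then $\bar f=-H_g\bar f$, so $f=0$. Hence $I-D$ is invertible, and

$$g_a=g+(a-a_0)f+o(a-a_0),\qquad\text{where } f=k+Df.$$

Integrating the last equation gives $(I+H_g)\bar f=g$. On the other hand, differentiating $\xi(x)=\int_x^\infty g(s)\xi(s-x)\,ds$ gives $(I+H_g)\xi'=-\xi(0)g$. Therefore

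$$\bar f=-\xi'/\xi(0).$$

The function $\xi=H_g\xi$ is nonincreasing and vanishes at $a_0$. So $\bar f\ge0$ and $\int\bar f=1$. Consequently,

$$f(x)=\int\bar f(y)\,[k(x)-k(x+y)]\,dy\ge0,$$

and $f\ne0$. First-order perturbation of a simple eigenvalue now gives
$$\|H_{g_a}\|=1+(a-a_0)\langle\xi,H_f\xi\rangle+o(a-a_0),\qquad\langle\xi,H_f\xi\rangle>0.$$
Just below $a_0$, the profile is subcritical by Lemma 6. Just above, it is supercritical by Lemma 2. □

For $a\le a^*$, let $g_a$ be the unique fixed point. We define

$$\Gamma(a)=\frac a6\,\mathbb E(a-Z_{g_a})_+^3,\qquad\gamma^*=\Gamma(a^*).$$

*Remark 1* We have $1.6<\gamma^*<10$. At $a=a^*$, put $b=\|g\|_1$ and $m_j=\mathbb E(1-Z_g/a)_+^j$. Then $b=a^2m_2/2$ and $\gamma^*=\frac23b^2m_3/m_2^2$. The function $g$ is a mixture of indicators of intervals $[0,t]$, whose operators have norm $2t/\pi$. Together with Lemma 2, this gives $\pi/2\le b\le2$. Since $g/h_a$ is nonincreasing, the cases of zero and one Poisson point give $m_2\ge e^{-b}(1+b/2)\ge2e^{-2}$. As $m_2^2\le m_3\le m_2$, we get $\pi^2/6\le\gamma^*\le4e^2/3$.

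### 3.4 The capacity constraint

The values $r=p-\lambda w$ form an instance with profile $h^\lambda(x)=d\min\{1,(1-x)/\lambda\}$ on $[0,1)$, where $h^0=d$. When $h^\lambda$ is not supercritical, let $W(\lambda)$ be the quantity $W$ of Lemma 4. By Lemma 2, $\mathbb P(Z_g=0)\ge e^{-2}$. Hence

$$W(\lambda)\ge e^{-2}/6>1/50\qquad\text{if }\lambda\le1. \tag{5}$$

If $\lambda\ge1$, multiplying the values by $a=\sqrt{d/\lambda}$ turns $h^\lambda$ into $h_a$ and preserves its type. Integration over $(p,w)$ then gives

$$W(\lambda)=\frac{\mathbb E(1-Z_g)_+^3}{6\lambda^2}=\frac{\Gamma(a)}{d^2}. \tag{6}$$

The weight of an optimal solution for $p-\lambda w$ is nonincreasing in $\lambda$ on each component of $G$. The isolated vertices alone make it decrease by $\Omega(n)$ over any fixed interval of positive length. Thus $W$ is strictly decreasing. Taking $d$ large in (6), we see that $\Gamma$ is strictly increasing on $(0,a^*]$. It is also continuous, and tends to $0$ as $a\to0$.

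**Proposition 2** *Let $0<\beta\le1/50$.*

*(i) If $\beta d^2<\gamma^*$, there is $\lambda^*>1$ such that $h^{\lambda^*}$ is subcritical and $W(\lambda^*)=\beta$.*

*(ii) If $\beta d^2>\gamma^*$, there is $\rho>0$ such that $z_{LP}\ge z^*+\rho n$ w.h.p.*

*Proof* (i) Choose $a<a^*$ with $\Gamma(a)=\beta d^2$, and put $\lambda^*=d/a^2$. Since $\Gamma(a)\ge e^{-2}a^4/6$, we have $\beta\ge e^{-2}/(6\lambda^{*2})$. Hence $\lambda^*>1$, and (6) applies.

(ii) Suppose that $\mathbb E[z_{LP}-z^*]=o(n)$ along a subsequence. We may assume that the convex $1$-Lipschitz functions $\mathbb E\,\alpha^*(p-\lambda w)/n$ converge along it to a function $\psi$, uniformly on compact sets. By LP duality and concentration, $\mathbb E\,z_{LP}/n$ tends to $\min_{\lambda\ge0}(\beta\lambda+\psi(\lambda))$. Let $\lambda$ attain this minimum.

If $h^\lambda$ is not supercritical, Lemma 4 gives $\psi'(\lambda)=-W(\lambda)$. Then $W(\lambda)\le\beta$, with equality unless $\lambda=0$. By (5) we have $\lambda>1$, and (6) gives $\beta d^2\le\gamma^*$, a contradiction. So $h^\lambda$ is supercritical. But $z^*\le\lambda c+\alpha(p-\lambda w)$, and Lemma 5 contradicts the choice of the subsequence. Concentration completes the proof. □

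## 4 Branch-and-Cut below the threshold

In this section $\beta d^2<\gamma^*$, and $r=p-\lambda^*w$ with $\lambda^*$ as in Proposition 2. We show that the odd-cycle relaxation is exact for all objectives near $r$. We then bound the integrality gap and count the nodes.

### 4.1 Exactness of the odd-cycle inequalities

**Proposition 3** *There are constants $\varepsilon>0$ and $K$ such that w.h.p. the following holds. Whenever $\|r'-r\|_\infty\le\varepsilon$ and $x$ attains $\alpha^*(r')$, the fractional vertices of $x$ induce a graph whose components each have at most $K\log n$ vertices and at most one cycle.*

*Proof* Call a sequence of intervals $[A_i^-,A_i^+]$, $1\le i\le\ell$, *open* if there are $y_0,\dots,y_\ell\ge0$ with $A_i^-\le y_{i-1}+y_i\le A_i^+$ for all $i$.

*One block.* First let the intervals be single points $A_i$, independent copies of $r-Z_g$. If the sequence is open, adding $(-1)^is$ to each $y_i$, for a suitable $s\ge0$, makes some $y_j$ zero. The other $y_i$ are then determined. The $m\ge1$ of them on one side of $j$ are nonnegative with probability

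$$d^{-m}\int g(y_1)g(y_1+y_2)\cdots g(y_{m-1}+y_m)\,dy=d^{-m}\langle g,H_g^{m-1}\mathbf 1_{[0,1]}\rangle .$$

The two sides are independent. Hence the sequence is open with probability $O(\ell\,\|H_g\|^\ell d^{-\ell})$. Since $\|H_g\|<1$, we can fix $\ell$ so that this is less than $q/2$, where $q=d^{-\ell}/2$.

Next take the intervals $[A^-,A^+]$ at the roots of $\ell$ independent Galton–Watson trees. Being open is a closed condition, and the intervals shrink in probability to the points $A_i$. So we can fix $t$ and $\varepsilon>0$ for which the probability is still less than $q/2$. Fix also $M$ such that these trees, cut at depth $t+1$, have more than $M$ vertices with probability less than $q/4$.

*Many blocks.* Let $T$ be a fixed graph on at most $n^{1/10}$ vertices of $V$. A *block* is a path of $\ell$ vertices that all have degree two in $T$. It is *open* if the intervals with ends $A^\pm(i,N_G(i)\setminus N_T(i))$ along it form an open sequence. We claim that, for $m$ disjoint blocks and $n$ large,

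$$\mathbb P(\text{all } m \text{ blocks are open}\mid T\subseteq G)\le2q^m. \tag{7}$$

We may assume $q<1$ and $m\ge1$. Treat the blocks one after another, with the vertices of $T$ marked as seen from the start. From each block, run a breadth-first search to depth $t+1$ through unseen vertices, and abort it once it exceeds $M$ vertices. Call the block *suspect* if the search aborts or if the trees found give an open sequence. Given the earlier searches, this has probability at most $q$.

At the end, $O(n^{1/10})$ vertices have been seen. Call an edge *extra* if it joins two of them, is not in $T$, and was not examined. Given the searches, there are exactly $j$ extra edges with probability at most $(O(n^{-4/5}))^j$. A block that is open but not suspect has an end of an extra edge in its search region, and these regions are disjoint. So the probability in (7) is at most
$$\sum_{j\ge0}\big(O(n^{-4/5})\big)^j\,m^{2j}q^{m-2j}\le2q^m.$$

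*Counting subgraphs.* If all vertices of $T\subseteq G$ are fractional in $x$, then all its blocks are open, by Lemma 3(ii). A path of $s$ edges whose inner vertices have degree two contains $\lfloor(s-1)/\ell\rfloor$ disjoint blocks. Put
$$A=1+\sum_{s\ge1}d^sq^{\lfloor(s-1)/\ell\rfloor}<\infty.$$

We bound the size of the components by a tree-graph argument in the style of Aizenman and Newman (1984). Let $k=\lceil\log n\rceil$ and $K_0=\lceil64e^2A^2\rceil$. Consider the pairs formed by a subtree of $G$ on at most $K_0k$ vertices, with all blocks open, and a set of $k$ marked vertices of it that includes its leaves. Suppressing the unmarked vertices of degree two leaves a marked tree on at most $2k$ vertices. There are at most $2\cdot64^k$ such shapes. By (7), the expected number of pairs is at most $4n(64A^2)^k$.

A fractional component with at least $K_0k$ vertices contains a tree on exactly $K_0k$ vertices. Each $k$-subset of that tree spans a subtree, which gives at least $K_0^k$ pairs. By Markov's inequality, this has probability at most $4ne^{-2k}\le4/n$.

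Finally, a smaller component with two cycles contains a theta graph, two cycles sharing a vertex, or two cycles joined by a path. Each of these consists of at most three paths and has one more edge than it has vertices. By (7), the expected number of them with all blocks open is at most $6A^3/n$. □

The next argument is the persistency argument of Nemhauser and Trotter (1975).

**Corollary 1** *W.h.p., the following holds whenever $\|r'-r\|_\infty\le\varepsilon$.*

*(i) $\max\{r'x:x\in OC(G)\}=\alpha(r')$.*

*(ii) Some $x$ attaining $\alpha^*(r')$ agrees, on its integral coordinates, with every optimal stable set. Any two optimal stable sets are linked by a sequence of optimal stable sets in which consecutive terms differ in at most $K\log n$ vertices.*

*Proof* Take $x$ in the relative interior of the optimal face of $P(G)$. Let $V_0$, $V_1$ and $V_f$ be its sets of zero, unit and fractional coordinates. Given $x'\in P(G)$, move $x$ slightly towards $x'$ on $V_0\cup V_1$ only. The result lies in $P(G)$, since no edge joins $V_1$ to $V_f$ and the edges between $V_0$ and $V_f$ are slack. Hence $\sum_{i\in V_0\cup V_1}r'_ix'_i\le r'(V_1)$. By the choice of $x$, equality forces $x'=x$ on $V_0\cup V_1$.

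Each component of $G[V_f]$ has at most one cycle. Its stable set polytope is therefore described by the bounds and the edge and odd-cycle inequalities (Boulala and Uhry 1979). So the maximum over $OC(G)$ is attained by $V_1$ together with an optimal stable set of each component, and all optimal stable sets have this form. They can be changed one component at a time. □

### 4.2 The integrality gap

As in Lueker (1982) and Dyer and Frieze (1989), we fill the knapsack with items of nearly zero reduced profit. We use the following theorem of Lueker (1998), in the form stated by da Cunha et al. (2022). There is a constant $C_0$ such that, for $0<\eta<1/3$, given at least $C_0\log(1/\eta)$ independent uniform variables on $[-1,1]$, with probability at least $1-\eta$ every point of $[-1,1]$ is within $\eta$ of a subset sum.

**Proposition 4** *There are a random $\Lambda$, converging in probability to $\lambda^*$, and a number $\Delta=O(\log^2n/n)$ such that w.h.p.*
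$$z^*\ge\Lambda c+\alpha(p-\Lambda w)-\Delta.$$

*Proof* Let $\omega(\lambda)$ be the largest weight of an optimal stable set for $p-\lambda w$. This is a nonincreasing, left-continuous step function. Put $L=\lceil C_1\log n\rceil$, with $C_1$ large, and
$$\Lambda=\max\{\lambda:\omega(\lambda)>c-L\}.$$
By Lemma 4 and Corollary 1(ii), $\omega(\lambda^*)/n\to\beta$ in probability. The isolated vertices make $\omega$ change by $\Omega(n)$ over every fixed interval near $\lambda^*$, so $\Lambda\to\lambda^*$.

At $\Lambda$ there are optimal stable sets of weight above $c-L$ and of weight at most $c-L$. By Corollary 1(ii), w.h.p. there is an optimal one, $S$, with
$$c-L-K\log n\le w(S)\le c-L.$$

Reveal $G$, the data of the non-isolated items, and the ratios $p_i/w_i$ of the isolated ones. Then reveal the weights of the isolated items in decreasing order of ratio, and stop when $\Lambda$ is determined. This requires only items of ratio at least $\Lambda$. The other isolated items are not in $S$. Their weights remain independent, with densities proportional to $w$ on $[0,\min(1,w_i/p_i)]$.

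Let $J$ consist of the next $\lceil C_2\log n\rceil$ isolated items, with $C_2$ much larger than $C_1$ and $K$. By the Chernoff bound and a union bound over short intervals near $\lambda^*$, w.h.p. their ratios are within $O(\log n/n)$ of $\Lambda$. Their weights then have densities bounded below on a fixed interval.

Form $L-1$ disjoint pairs in $J$. The difference of the weights in a pair has a density bounded below on a fixed interval $[-\sigma,\sigma]$. Each difference can thus be regarded as uniform on that interval with probability bounded below, independently of the others. Apply Lueker's theorem to $\lceil1/\sigma\rceil$ disjoint groups of these uniform differences. For $C_1$ large, w.h.p. every point of $[-1,1]$ is within $1/n$ of a subset sum of the differences.

Add one item of each pair to $S$. Then add unpaired items of $J$ until the residual capacity lies in $[0,1]$; w.h.p. there are enough of them. Exchanging items within suitable pairs now gives a stable set $S'$ with $c-2/n\le w(S')\le c$. Each item of $J$ has reduced profit $p_i-\Lambda w_i\ge-O(\log n/n)$. Therefore
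$$p(S')\ge\Lambda(c-2/n)+\alpha(p-\Lambda w)-O(\log^2n/n).\qquad\square$$

### 4.3 The size of the tree

Following Dey et al. (2023), we charge nodes to nearly optimal solutions of the Lagrangian problem. We count these by a variant of the isolation argument of Beier and Vöcking (2006).

**Lemma 7** *Let $v_1,\dots,v_n$ be independent with densities at most $1$, and let $\mathcal F$ be a fixed nonempty family of subsets of $V$. The expected number of sets $S\in\mathcal F$ with $v(S)$ within $\Delta$ of the maximum is at most $e^{4\sqrt{n\Delta}}$.*

*Proof* A family of $N$ sets shatters at least $N$ sets (Pajor 1985). Fix a set $U$ of size $k$, and condition on $v$ outside $U$. For $Y\subseteq U$, let $\phi(Y)$ be the maximum of $v(S\setminus U)$ over $S\in\mathcal F$ with $S\cap U=Y$.

If the nearly optimal sets shatter $U$, all the numbers $v(Y)+\phi(Y)$ lie in an interval of length $\Delta$. Suppose that two vectors $v,v'\in\mathbb R^U$ have this property. Comparing $Y=\{i:v_i>v'_i\}$ with $U\setminus Y$ gives $\|v-v'\|_1\le2\Delta$. So the event has probability at most $(4\Delta)^k/k!$. Summing over $U$ gives $\sum_k(4n\Delta)^k/k!^2\le e^{4\sqrt{n\Delta}}$. □

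*Proof of Theorem 1(a)* Put $v=p-\Lambda w$. By Corollary 1(i) and Proposition 4, w.h.p. the root bound is at most $\Lambda c+\alpha(v)\le z^*+\Delta$.

Call a stable set $S$ *good* if $v(S)\ge\alpha(v)-\Delta$. Condition on $G$ and $w$. Apply Lemma 7, with $\Delta+2/n$ in place of $\Delta$, to $p-\lambda w$ for every multiple $\lambda$ of $n^{-2}$ in $[0,\lambda^*+1]$. By Markov's inequality, w.h.p. there are $n^{O(1)}$ good sets.

Under the best-bound rule, a node is split only if its bound is at least $z^*$. Consider such a node. Some $x\in OC(G)$ respects its fixings and satisfies $vx\ge z^*-\Lambda c\ge\alpha(v)-\Delta$. Put
$$r'=v+2\Delta(\mathbf 1_{I_1}-\mathbf 1_{I_0}).$$
W.h.p. $|\Lambda-\lambda^*|+2\Delta\le\varepsilon$, so Corollary 1(i) applies to $r'$, simultaneously for all nodes. It gives a stable set $S$ with

$$r'(S)\ge r'x\ge\alpha(v)-\Delta+2\Delta|I_1|.$$

If $S$ violates $j$ fixings, then $r'(S)=v(S)+2\Delta|I_1|-2\Delta j$. Hence $j=0$ and $S$ is good.

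Distinct nodes of the same depth have incompatible fixings. So each good set accounts for at most $n$ split nodes, and the tree has $n^{O(1)}$ nodes. □

## 5 Branch-and-Cut above the threshold

We now show that a slightly shrunken optimal solution of the linear relaxation survives all the allowed cuts. The use of local sparsity follows Arora et al. (2006). The treatment of Chvátal closures by scaling follows Chvátal et al. (1989) and Singh and Talwar (2010).

*Proof of Theorem 1(b)* Let $x^*$ attain $z_{LP}$. Take $\rho\le1$ from Proposition 2(ii), and put $\varepsilon=\rho/10$. Choose $D\ge1$ such that w.h.p. at most $\varepsilon n$ vertices have degree above $D$, and put $\eta=\varepsilon/(2D)$. Choose $\ell\ge1/\varepsilon$ such that $(1+\eta)m\le(1+2\eta)(m-1)$ for all $m\ge\ell$.

Let $V'$ be the set of vertices of degree at most $D$ that lie on no cycle shorter than $\ell$. W.h.p. $|V\setminus V'|\le2\varepsilon n$. By the usual first moment bound, there is $0<\delta_0\le\beta/2$ such that w.h.p. every set $U$ of at most $\delta_0n$ vertices spans at most $(1+\eta)|U|$ edges. Let $\delta>0$ be sufficiently small in terms of these constants, and put $s=\lceil\delta n\rceil$.

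At a node, call the variables of $R=V'\setminus(I_0\cup I_1\cup N(I_1))$ *free*. Starting at the root, follow both children when the branching variable is free, and only the $0$-child otherwise. Consider a node reached after fewer than $s$ free branchings. Then $I_1$ is stable, $|I_1|\le s$, and $|V\setminus R|\le2\varepsilon n+(D+1)s$. Define

$$\mathcal B_\theta=\{x:\ x_i=1\text{ on }I_1,\ \ 0\le x_i\le\theta x_i^*\text{ on }R,\ \ x_i=0\text{ elsewhere}\}.$$

*Claim 1. If $x\in\mathcal B_{1-\varepsilon}$ vanishes outside $I_1\cup U$, where $U\subseteq R$ and $|U|\le\delta_0n$, then $x\in\mathrm{DCKP}(G)$.*

Every nonempty $U'\subseteq U$ spans at most $(1+2\eta)(|U'|-1)$ edges, since it either is acyclic or has at least $\ell$ vertices. By the description of the forest polytope (Edmonds 1971), some random forest of $G[U]$ contains each edge with probability at least $1-2\eta$. Keep the vertices all of whose edges in $G[U]$ lie in this forest. Each vertex is kept with probability at least $1-\varepsilon$.

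The kept vertices induce a bipartite graph, on which $x^*$ is a convex combination of stable sets. By averaging and down-monotonicity, the restriction of $x$ to $U$ is such a combination too. Each of these stable sets remains stable when $I_1$ is added, and its weight is then at most $\delta_0n+s\le c$.

*Claim 2. $\mathcal B_{1-\varepsilon}\subseteq Q_s$.*

Let $x\in\mathcal B_{1-\varepsilon}$. Clearly $x\in P(G)$, and (III) follows from Claim 1. A clique or odd-cycle inequality that contains an integral coordinate equal to $1$, or an odd-cycle inequality that contains a zero coordinate, follows from the edge inequalities. Every other clique meets the support of $x$ in at most an edge. Every other odd cycle $C$ lies in $R$, so $x(C)\le(1-\varepsilon)|C|/2\le(|C|-1)/2$. This gives (II).

Finally, $wx\le(1-\varepsilon)c+s\le c-1$. Each vertex of $\{x\in[0,1]^V:wx\le c-1\}$ has at most one fractional coordinate, and rounding it up gives a knapsack solution. This gives (I).

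*Claim 3. Let $m=\lfloor\delta_0n/(D+1)\rfloor$ and $\theta\le1-\varepsilon$. If $\mathcal B_\theta$ lies in some Chvátal closure of the node's face of $Q_s$, then $\mathcal B_{\theta m/(m+1)}$ lies in the next one.*

Let $\pi$ and $\pi_0$ be integral, with $\pi x<\pi_0+1$ on the given closure. Put $b=\pi_0-\pi(I_1)$ and $U=\{i\in R:\pi_i>0\}$. We know that $\theta\sum_{i\in U}\pi_ix_i^*<b+1$, so $b\ge0$. If $b\ge m$, multiplying by $m/(m+1)$ shows that $\pi x\le\pi_0$ on the smaller box.

Suppose that $b<m$. The cut $\pi x\le\pi_0$ holds for all solutions respecting the fixings. If $|U|\ge(D+1)m$, then $U$ contains a stable set of size $m$. Together with $I_1$, this set is a solution that violates the cut. Hence $|U|\le\delta_0n$, and Claim 1 gives $\theta\sum_{i\in U}\pi_ix^*_i\le b$. This proves Claim 3.

For small $\delta$ we have $(1-\varepsilon)(1-s/m)\ge1-2\varepsilon$. By Claims 2 and 3, the $s$-th closure contains $\mathcal B_{1-2\varepsilon}$. The $s$-bound of the node is therefore at least

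$$z_{LP}-4\varepsilon n-(D+1)s\ \ge\ z^*+5\varepsilon n\ >\ (1+\delta)z^*.$$

So the node is not a leaf. Every path that we follow thus meets at least $s$ free branchings, and the tree has at least $2^s$ leaves. □

## 6 Concluding remarks

For sparse random instances with independent uniform coefficients and $\beta\le1/50$, the single number $\beta d^2$ decides whether Branch-and-Cut trees are polynomial or exponential. Below $\gamma^*$, no cover or mixed inequality is needed for a polynomial tree. Above $\gamma^*$, no separation routine for the families of Ben Salem et al. (2018), no primal heuristic and no variable selection rule avoids an exponential tree.

The theorem is asymptotic and concerns continuous data, so published experiments can only illustrate it. Tables 1 and 2 of Ben Salem et al. (2018) correspond to $\beta\approx0.0025$ and $\beta\approx0.005$, with $d$ equal to $n$ times the conflict density. Their algorithm solved every instance there with $\beta d^2<3$, and none with $n\ge400$ and $\beta d^2>7$.

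We have not treated the critical case $\beta d^2=\gamma^*$, larger capacities, or strongly correlated profits. The lower bound does not cover general split cuts or branching on general disjunctions. It would be of particular interest to know whether these tools can move the threshold.
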